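\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.76,vscale=0.8,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\bM}{\mathbf M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\cl}{cl}

\title{A branching process criterion for the satisfiability thresholds\\ of all Taylor constraint languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random 2-SAT and random linear equations have known satisfiability thresholds, and both problems can be solved in polynomial time. We prove one threshold theorem for all problems of this kind. Fix finitely many relations on a finite domain, with arbitrary positive densities, and assume that they share an idempotent weak near-unanimity polymorphism. Unless P${}={}$NP, this covers every polynomial-time constraint satisfaction problem after passing to its core. We show that the random instance on $n$ variables has a critical density that does not depend on $n$. Above it the probability of satisfiability is exponentially small. Below it this probability is bounded away from zero, and it tends to one under a condition on unicyclic instances. The critical density is characterized on a Galton--Watson tree by the largest eigenvalue of a branching matrix together with a family of dimension inequalities modulo primes.
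\end{abstract}

\section{Introduction}

\subsection{Background}

The satisfiability threshold of random 2-SAT was found in \cite{CR92,Goe96}. Mossel and Sen \cite{MS} allowed the three kinds of 2-clause to have different densities, and showed that the threshold is then reached when a $2\times2$ branching matrix has largest eigenvalue one. They connect the accessibility of 2-SAT with its algorithmic simplicity, and they stress the role of processes on trees. This suggests a general question. Is the threshold of \emph{every} polynomial-time constraint satisfaction problem (CSP), with arbitrary densities, determined by a process on a tree?

Several other polynomial-time problems have been treated, by different methods. They include Horn formulas \cite{MIDV}, 2-SAT with types of variables \cite{HS25}, XORSAT \cite{DM02,PS16}, and linear equations over finite fields \cite{ACGM} and, very recently, over finite commutative rings \cite{GM26}. For $k$-SAT a limiting threshold is now known to exist \cite{DSS,Car26,OAI26}. All these results concern particular relations. General models were introduced in \cite{CD03,Mol03}. Hatami and Molloy \cite{HM08} showed that deciding which of them have sharp thresholds is at least as hard as locating the 3-colourability threshold. Chan and Molloy \cite{CM08} determined which of them have short resolution refutations at large density.

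We answer the question affirmatively. By the theorem of Bulatov \cite{Bul17} and Zhuk \cite{Zhu20}, the polynomial-time CSPs are, unless P${}={}$NP, those whose core is a Taylor language as defined below. The eigenvalue criterion cannot suffice for all of them, since the branching matrix of XORSAT is zero. We show that only one further obstruction exists: a locally recognizable part of the instance may carry more linear equations than unknowns. We know of no earlier theorem giving even the existence of a limiting threshold for all Mal'tsev languages, or for all coset constraints in nonabelian groups.

The proof borrows several ideas. Section \ref{s:alg} rests on the absorption theory of Barto and Kozik \cite{BK12}, and its division into abelian and nonabelian quotients follows \cite{Zhu20}. Our tree recursion is known as warning propagation; see \cite{CLR} for its stability. Pinning was used to compute ranks in \cite{ACGM,CEGHR}, and rematching of edges with equal neighbourhoods appears in \cite{BC15}. The removal of leaves and long paths from small subinstances comes from work on resolution \cite{ABM,CM08}.

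\subsection{Definitions and statements of main results}

Let $D$ be a set of size $q\ge2$. A \emph{language} $\Gamma$ is a finite list of nonempty relations $R\subseteq D^{k_R}$ with $1\le k_R\le k$. Fix weights $\alpha_R>0$. The random instance $F_n(\lambda)$ has $n$ variables. Independently for each $R$ and each ordered $k_R$-tuple of distinct variables, it has Poisson$(\lambda\alpha_Rn^{1-k_R})$ copies of the constraint that the tuple lies in $R$.

A \emph{polymorphism} is a map $g:D^a\to D$ which, applied coordinatewise, preserves every $R\in\Gamma$. It is \emph{idempotent} if $g(x,\dots,x)=x$. The language is \emph{Taylor} if it has an idempotent polymorphism of arity at least two with
\[ g(y,x,\dots,x)=g(x,y,\dots,x)=\dots=g(x,\dots,x,y). \]
A subset of $D^j$ is \emph{closed} if all idempotent polymorphisms preserve it. For a closed $B\subseteq D$ and $h\ge0$, the instance $F_n(\lambda,B,h)$ has in addition Poisson$(h)$ constraints $x_v\in B$ at each variable $v$. We call them \emph{seeds}, and treat $B$ as one more relation, with $\lambda\alpha_B=h$.

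The \emph{factor graph} has the variables and constraints as nodes, and joins each constraint to its variables. Around a variable $o$ it converges to a Galton--Watson tree. In this tree every variable has, for each $R$ and $i$, Poisson$(\lambda\alpha_R)$ child constraints $R$ in which it occupies position $i$. For sets $S_j\subseteq D$ write
\[ R_i(S_j:j\ne i)=\{x_i: x\in R,\ x_j\in S_j\text{ for all }j\ne i\}. \]
Let $\mu$ be a law on subsets of $D$. Give the variables of the first generation independent sets with law $\mu$, and intersect the resulting sets $R_i(\cdots)$ over the constraints at $o$. (An empty intersection is $D$.) Denote the law of the result by $T\mu$. A \emph{fixed point} is a law on nonempty closed sets with $T\mu=\mu$.

The \emph{branching matrix} $\bM$ of a fixed point describes how the shrinking of one set spreads. Its types are the pairs $(A',A)$ with $\emptyset\ne A'\subsetneq A\subseteq D$. Given $R$ and positions $i\ne j$, draw independent sets $S_l$, $l\ne i$, from $\mu$, and let $\pi_{Rij}(A)=S_j\cap R_j(A,(S_l)_{l\ne i,j})$, with $A$ in position $i$. Put
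\[ \bM\big((A',A),(C',C)\big)=\sum_{R}\sum_{i\ne j}\lambda\alpha_R\,\prob\big(\pi_{Rij}(A')=C',\ \pi_{Rij}(A)=C\big), \]
and let $\rho(\mu)$ be the largest eigenvalue of $\bM$.

Suppose $\rho(\mu)<1$. Confine the variables at depth $r$ around a variable $v$ of the tree to independent sets with law $\mu$. The set of values that $v$ can then take stabilizes as $r\to\infty$ (Lemma \ref{l:conv}). The limit $D_v$, the \emph{domain} of $v$, depends only on the tree.

Fix a prime $p$ and let $\Phi$ be the space of functions $D\to\Fp$. For a variable $v$, and for a constraint $c$ with relation $R$ on $v_1,\dots,v_{k_c}$, put
\begin{equation}\label{e:sys}
\begin{aligned}
N_v&=\{f\in\Phi: f\text{ is constant on }D_v\},\\
E_c&=\{(f_i)\in\Phi^{k_c}:\textstyle\sum_if_i(x_i)\text{ is constant on }R\cap\prod_iD_{v_i}\}.
\end{aligned}
\end{equation}
Thus $E_c$ consists of the linear equations implied by $c$. A \emph{local rule} is a function of a neighbourhood of bounded radius, which may also use independent finite-valued marks on the constraints. If a local rule assigns subspaces $X_v\le\Phi$, put $\bar X_v=X_v+N_v$ and define the \emph{excess}
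\[ \ex(X)=\E\Big[\sum_{c\ni o}\frac1{k_c}\dim\frac{E_c\cap\prod_{v\in c}\bar X_v}{\prod_{v\in c}N_v}-\dim\frac{\bar X_o}{N_o}\Big]. \]
It counts equations minus unknowns, per variable.

\begin{definition}\label{d:adm}
A density $\lambda$ is \emph{admissible} if, for some choice of seeds $(B,h)$, there is a fixed point $\mu$ such that
\begin{itemize}
\item[(i)] $\rho(\mu)<1$, and
\item[(ii)] $\ex(X)\le0$ for every prime $p\le q$ and every local rule $X$.
\end{itemize}
Let $\lambda_*\in[0,\infty]$ be the supremum of the admissible densities, or $0$ if there are none.
\end{definition}

We say that $\Gamma$ \emph{tolerates cycles} if the following holds. Whenever $B\ne\emptyset$ and $B\subseteq R_i(B,\dots,B)$ for all $R$ and $i$, every instance whose factor graph has just one cycle has a solution with values in $B$.

\begin{theorem}\label{t:main}
(a) If $\Gamma$ is Taylor and $\lambda<\lambda_*$, then $\liminf_n\prob(F_n(\lambda)\text{ is satisfiable})>0$. If in addition $\Gamma$ tolerates cycles, this probability tends to one.

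(b) For any $\Gamma$ and any $\lambda>\lambda_*$ there is $c>0$ such that $\prob(F_n(\lambda)\text{ is satisfiable})\le e^{-cn}$ for large $n$.
\end{theorem}

Replacing $\Gamma$ by its core does not change which instances are satisfiable, and if the core is not Taylor then the problem is NP-complete \cite{BKW}. Cores with one element are trivial. We obtain the following.

\begin{corollary}
If P${}\ne{}$NP, then for every finite language with a polynomial-time satisfiability problem, and all weights, there is a constant in $[0,\infty]$ below which the probability of satisfiability is bounded away from zero and above which it is exponentially small.
\end{corollary}

\begin{remark}
In the model of \cite{MS} with $\alpha_0\alpha_2>0$, the only fixed point is the point mass at $\{0,1\}$. The matrix $\bM$ is the branching matrix of that paper, and (ii) holds because a 2-clause implies no linear equation. Cycles are tolerated, so we recover their threshold. For $k$-XORSAT with $k\ge3$ we have $\bM=0$, and (ii) says that no locally defined set of variables spans more equations than variables. In general (ii) is an infinite family of inequalities on the tree, and we do not claim a closed formula for $\lambda_*$. Graph 2-colouring shows that the probability in (a) need not tend to one.
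\end{remark}

\section{Taylor languages and flows on the factor graph}\label{s:alg}

For 2-SAT one excludes contradictory cycles. This section provides a substitute.

Given an instance with domains $D_v$, define $N_v$ and $E_c$ by \eqref{e:sys}. A \emph{flow} modulo $p$ assigns an element $f_e\in\Phi/N_v$ to each edge $e=cv$. It is \emph{balanced} at $c$ if $(f_e)_{e\ni c}\in E_c$, and at $v$ if $\sum_{e\ni v}f_e=0$. It is \emph{almost balanced} if it is balanced at all nodes except at most one.

A \emph{$\kappa$-consistent family} consists of nonempty closed sets $\cF(U)\subseteq D^U$, one for each set $U$ of at most $\kappa$ variables. We require that $\cF(U)$ project onto $\cF(U')$ for $U'\subseteq U$, and that its members satisfy all constraints whose variables lie in $U$.

\begin{theorem}\label{t:det}
For each Taylor language there is $\kappa\ge k$ with the following property. Suppose that an instance with closed relations of arity at most $k$ has a $\kappa$-consistent family, and that for the domains $D_v=\cF(\{v\})$ there is no nonzero almost balanced flow modulo any prime $p\le q$. Then the instance is satisfiable.
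\end{theorem}

Regard $D$, with all idempotent polymorphisms, as an algebra. All algebras below arise from it by finite products, subalgebras and quotients. A nonempty subalgebra $C$ \emph{absorbs} $A$ if some term operation takes its value in $C$ whenever all but at most one of its arguments lie in $C$. Call $A$ \emph{absorption-free} if no proper subalgebra absorbs it. Absorption is transitive, finitely many absorptions have a common witnessing term, and products and quotients of absorption-free algebras are absorption-free. A subalgebra of a product is \emph{subdirect} if it projects onto each factor. We use two theorems on finite idempotent Taylor algebras.

\begin{itemize}
\item[(A1)] \cite{BK12} If $X,Y$ are absorption-free and $G\le X\times Y$ is subdirect and connected as a bipartite graph, then $G=X\times Y$.
\item[(A2)] \cite{HMc,BKS} If $S$ is \emph{abelian}, meaning that the diagonal is a congruence class of $S^2$, then $S$ is affine. That is, $S$ is a module and its term operations are the maps $\sum r_ix_i$ with $\sum r_i=1$.
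\end{itemize}

By (A1), a proper subdirect $G$ satisfies $\phi(x)=\psi(y)$ for some homomorphisms $\phi,\psi$ onto a simple algebra. In particular, if $X$ is simple, then $x$ is a function of $y$ on $G$. By (A2), a simple abelian algebra is an elementary abelian $p$-group, and its proper nonempty subalgebras are points.

Let $M_1,M_2,\dots$ be absorption-free. An \emph{equation} on $\prod M_i$ has one of two forms:
\begin{itemize}
\item[(I)] $\phi(x_i)=\psi(x_j)$, with $\phi,\psi$ homomorphisms onto a simple nonabelian algebra $S$;
\item[(II)] $\sum_i\phi_i(x_i)=\text{const}$, with $\phi_i$ homomorphisms into a simple abelian algebra $S$.
\end{itemize}
In (II) we take $S$ absorption-free, as it is whenever some $\phi_i$ is nonconstant. We call (I) \emph{proper} if $i\ne j$, and (II) \emph{proper} if some $\phi_i$ is nonconstant.

\begin{lemma}\label{l:eq}
A homomorphism from $\prod M_i$ onto a simple nonabelian algebra depends on one coordinate. A homomorphism into a simple abelian algebra is a sum of homomorphisms of single coordinates. Every proper subdirect subalgebra of $\prod M_i$ satisfies a proper equation.
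\end{lemma}

\begin{proof}
For the first two claims it suffices to treat $\psi:X\times Y\to S$. Suppose $\psi$ is onto and depends on both coordinates. Its graph is a proper subalgebra of $X\times Y\times S$, and its three binary projections are full by (A1). Apply (A1) to the splitting $X\times(Y\times S)$. We can then replace $X$ by a simple quotient while keeping the relation proper. Do the same for $Y$. Now each coordinate is a function of the other two. The fibre over a point of $X$ is therefore both the graph of an isomorphism $Y\to S$ and a congruence class of $Y\times S$. So $S$ is abelian.

For abelian $S$, the homomorphism $\psi(x,y)-\psi(x,y_0)-\psi(x_0,y)+\psi(x_0,y_0)$ vanishes when $x=x_0$ or $y=y_0$. Its zero set is subdirect and connected, so it vanishes everywhere.

For the last claim, take a minimal set of coordinates on which the projection is proper. Apply (A1) to one of these coordinates against the product of the others, and use the first two claims.
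\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
\emph{Step 1: removing absorption.} Let the $a$-ary term $\mathsf t$ witness all absorptions between subalgebras of $D$, and put $\kappa=\max(a^2+1,k)$. Sets that absorb an algebra through $\mathsf t$ have a Helly property: if any $a$ of them meet, then all do. Indeed, by induction choose for each of the first $a$ sets a point lying in all the other sets, and apply $\mathsf t$.

We choose minimal absorbing subalgebras $M_v$ of $D_v$ one at a time, so that $\cF(U)$ meets $M_U=\prod_{u\in U}M_u$ for every set $U$ of at most $a$ processed variables. By the Helly property inside $\cF(U)$, the same then holds for $|U|\le\kappa$. For a new variable $v$, the sets
\[ \{x_v:x\in\cF(U\cup\{v\}),\ x|_U\in M_U\},\qquad U\text{ processed},\ |U|\le a, \]
absorb $D_v$, and any $a$ of them meet. Choose $M_v$ inside their intersection.

Each $M_v$ is absorption-free. Each constraint meets the product of its sets $M_v$. The projections of this intersection absorb the $D_v$, so they equal the $M_v$.

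\emph{Step 2: adding nodes one at a time.} Give each edge $e=cv$ its own value $x_e\in M_e:=M_v$. Each node $u$ imposes a subdirect relation $R_u$ on $M_{\partial u}=\prod_{e\ni u}M_e$; for a variable it says that all values are equal. For a set $J$ of nodes, let $\Sigma_J\le\prod_eM_e$ be the set of assignments satisfying $R_u$ for all $u\in J$. We prove three statements by induction on $|J|$.
\begin{enumerate}
\item $\Sigma_J$ is subdirect.
\item Every equation valid on $\Sigma_J$ is derived from equations valid on single relations $R_u$, $u\in J$, by transitivity for (I) and by addition for (II).
\item $\Sigma_J$ projects onto $M_{\partial u}$ for every $u\notin J$.
\end{enumerate}
Statement 1 for the set of all nodes gives the theorem. The case $J=\emptyset$ is clear. For $u\in J$, statement 3 for $J-u$ shows that $\Sigma_J$ projects onto $R_u$. This proves 1.

For 2, fix $u\in J$, put $\Sigma=\Sigma_{J-u}$, and let $y$ denote the projection of $\Sigma$ onto $M_{\partial u}$. Let $\theta$ be the left side of an equation (II) valid on $\Sigma_J$. If $\theta$ is not constant on $\Sigma$, the image of $(\theta,y)$ is subdirect in $S\times M_{\partial u}$ and proper. Hence $\theta=\chi(y)$ on $\Sigma$. By Lemma \ref{l:eq}, $\theta-\chi=0$ is an equation valid on $\Sigma$, and $\chi=\text{const}$ is an equation valid on $R_u$.

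Next let $\phi(x_e)=\psi(x_{e'})$ be an equation (I) valid on $\Sigma_J$ but not on $\Sigma$. The image of $\Sigma$ under $(\phi,\psi)$ properly contains the diagonal, so it is $S^2$. Suppose $\phi$ is not a function of $y$ on $\Sigma$. Then $(\phi,y)$ is onto $S\times M_{\partial u}$, and $\psi$ is a function of $(\phi,y)$, both by (A1). By Lemma \ref{l:eq}, $\psi$ is a function of $\phi$ alone or of $y$ alone. The first is impossible because the image is $S^2$. The second is impossible because over a point of $R_u$ we have $\psi=\phi$, and $\phi$ takes all values. So $\phi$ is a function of $y$, and hence of one edge at $u$. The same holds for $\psi$. The equation thus follows from two equations valid on $\Sigma$ and one valid on $R_u$. This proves 2.

Suppose 3 fails at $u$. By Lemma \ref{l:eq} a proper equation on the edges at $u$ is valid on $\Sigma_J$. Let $\phi:M_{e_0}\to S$ be one of its surjective homomorphisms. Fix $b\in\Sigma_J$. The class of $b_{e_0}$ under $\phi$ does not absorb $M_{e_0}$. Hence there is a position for $x$ such that the maps
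\[ \pi_e(x)=\mathsf t(b_e,\dots,b_e,x,b_e,\dots,b_e),\qquad \pi_e:D_v\to M_v, \]
make $\phi\circ\pi_{e_0}$ nonconstant. Choose $g:S\to\Fp$ such that $g\circ\phi\circ\pi_{e_0}$ is still nonconstant. In case (I) take $p=2$. In case (II) take $g$ additive, so that $p\le|S|\le q$.

At each node of $J$ the maps $\pi_e$ carry the original relation on the domains $D_v$ into its restriction to the $M_v$. Compose all homomorphisms of the derivation with $\pi_e$ and $g$. At each node of $J$ we obtain an $\Fp$-linear equation valid on the original domains. In the sum of these equations the term of every edge not at $u$ is constant, and the term of $e_0$ is not. Give each edge the term from its constraint if that lies in $J$, otherwise minus the term from its variable if that lies in $J$, and otherwise $0$. This is a nonzero flow balanced off $u$, a contradiction.
\end{proof}

\section{The associated branching process}

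We use the Mecke formula and the Poincar\'e inequality for Poisson processes \cite{LP} without further comment. Constants $C$ may change from line to line, and ``w.h.p.'' means with probability tending to one. In a finite graph a local rule is applied to the tree of non-backtracking walks from a node.

The proportion of variables with a given finite neighbourhood is within $\eps$ of its value for the tree with probability $1-e^{-\Omega(n)}$, by bounded differences. So is the average degree. Consequently, for all $\eps$ and $r$ there is $\delta>0$ such that, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{e:small}
\text{at most $\eps n$ edges lie within distance $r$ of any set of $\delta n$ nodes.}
\end{equation}

Let $\mu$ be a fixed point. A \emph{chain} of length $\ell$ is a path through $\ell$ constraints from a variable to a variable. Confine every variable of these constraints, except the two ends, to an independent set with law $\mu$. Let $P\subseteq D^2$ be the set of possible pairs of end values, and write $A+P=\{y:(x,y)\in P\text{ for some }x\in A\}$. The \emph{weight} of a property of chains is its probability times $\prod\lambda\alpha_R$, summed over all relations and positions along the path. It is the expected number of such paths from the root of the tree, and it is invariant under reversal.

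Let $z_\ell$ be the weight of ``$P$ is not a rectangle $A\times A'$''. If a subchain is a rectangle, so is the chain. Also, $P$ is not a rectangle exactly when $\emptyset\ne A'+P\ne A+P$ for some type $(A',A)$. Since $\mu(D)>0$, the weight $z_\ell$ is within constant factors of $\|\bM^\ell\|$. Therefore
\begin{equation}\label{e:rho}
\rho(\mu)=\lim z_\ell^{1/\ell}.
\end{equation}

\emph{Messages} on directed edges are updated by
\begin{equation}\label{e:msg}
m^{j+1}_{v\to c}=\bigcap_{c'\ne c}m^j_{c'\to v},\qquad m^{j+1}_{c\to v}=R_i(m^j_{w\to c}:w\ne v),
\end{equation}
where $v$ has position $i$ in the constraint $c$ with relation $R$. Start from independent marks with the \emph{stationary} laws: $m^0_{v\to c}$ has law $\mu$, and $m^0_{c\to v}$ is $R_i$ applied to independent sets with law $\mu$. On the tree, messages directed towards the root keep these laws. Put $D^j_v=\bigcap_cm^j_{c\to v}$.

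\begin{lemma}\label{l:conv}
Let $\rho(\mu)<1$. Give each edge at distance $j$ from the root two upward messages, both with the stationary law, independently for different edges. The expected number of edges into the root whose two computed messages differ is at most $C\theta^j$, where $\theta<1$. Hence $D^j_v$ converges almost surely to a function $D_v$ of the tree.
\end{lemma}

\begin{proof}
Give the edges independent uniform labels in $[0,1]$. Switch the boundary messages from the first value to the second, one at a time, in the lexicographic order of labels read from the root. If a message into the root changes, some single switch changes it. The path from the switched edge to the root, with the side messages present at that moment, is then not a rectangle, because all messages are nonempty. Given the path and the labels, these side messages are independent and stationary. Now use \eqref{e:rho}. For the last claim compare $m^0$ with $m^1$, and with an independent copy of $m^0$.
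\end{proof}

Part (b) will require conditioning on an event of probability $e^{-o(n)}$. A \emph{tilted law} is $\Q=W\prob/\E W$, where $W(F)\in[0,1]$ is invariant under permutations of the variables, decreases when constraints are added, and has $\E W=e^{-o(n)}$. Events of $\prob$-probability $1-e^{-\Omega(n)}$ hold w.h.p.\ under $\Q$.

\begin{lemma}\label{l:tilt}
Choose a bounded number of uniform variables, and obtain $F^-$ by deleting all constraints within a bounded distance of them. Replacing $W(F)$ by $W(F^-)$ changes $\Q$ by $o(1)$ in total variation, on any event $A$ that prescribes the deleted part to be a given forest.
\end{lemma}

\begin{proof}
Neighbourhood frequencies converge under $\Q$, so $\E[W(F);A]=(\prob(A)+o(1))\E W$. Given $A$, the instance $F^-$ is distributed, up to relabelling, as $F$ conditioned on the event $I$ that a fixed number of given variables are isolated. For the same reason $\Q(I)/\prob(I)\to1$, and so $\E[W(F^-)\mid A]=(1+o(1))\E W$. Since $W(F^-)\ge W(F)$, the lemma follows.
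\end{proof}

\section{Counting balanced flows}

A \emph{local system} is given by local rules for subspaces $N_v\le\Phi$ and $E_c\le\Phi^{k_c}$ with $E_c\supseteq\prod_{v\in c}N_v$. The main example is \eqref{e:sys} with domains $D^r_v$. Flows and excess are defined as before. Let $\cK$ be the space of flows balanced at every node.

For any family $X=(X_v)$ of subspaces of $\Phi$, let $\rk X$ be the dimension of the image of $\bigoplus X_v$ in the quotient
\[ \textstyle\bigoplus_v\Phi\big/\big(\bigoplus_vN_v+\sum_cE_c\big). \]
Changing the system at one node changes $\rk X$ and $\dim\cK$ by at most a constant times one plus its degree. So the ranks and dimensions considered below, and their maxima over $X$, have variance $O(n)$ under $\prob$.

\begin{lemma}\label{l:pin}
Fix a local system, a tilted law and $\eps>0$. W.h.p.\ there are a subspace $\cK'\le\cK$ of codimension at most $\eps n$ and spaces $X_v\supseteq N_v$ with $\rk X\le\eps n$, such that $f_{cv}\in X_v/N_v$ for all $f\in\cK'$ and all edges $cv$.
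\end{lemma}

\begin{proof}
The \emph{kind} of an edge is the pair of marked trees seen from its two ends, to a depth exceeding the radius of the system. Rematching edges of one kind preserves all kinds, and so preserves all $N_v$ and $E_c$. Requiring a flow to vanish on an edge costs at most $q$ dimensions, and finitely many kinds cover nearly all edges. So it suffices to treat the edges of one kind of positive frequency.

Choose $j$ uniform edges $e_1,\dots,e_j$ of this kind, and cut them. Let $a_i$ be the variable of $e_i$, and let $b_i$ be a new copy of it which takes its place in the constraint. Up to $o(1)$ in total variation, the lists $(a_i)$ and $(b_i)$ can be permuted separately without changing the law. This is clear under $\prob$, and follows under $\Q$ from Lemma \ref{l:tilt}.

For sets of variables let $H(\cdot\mid\cdot)$ be the rank, in the cut system, of the full spaces of the first set modulo those of the second. Put
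\[ I_i=H(a_i\mid a_{<i},b_{<i})-H(a_i\mid a_{<i},b_{\le i})\ge0. \]
In the second term we may replace $a_i$ by $a_{i+1}$ when taking expectations, and then condition on $a_i$ as well, which can only decrease it. The sum telescopes, so $\E I_i\le q/(j-1)+o(1)$ for some $i<j$.

Suppose $I_i=0$, and let $f\in\cK$ vanish on $e_{i+1},\dots,e_j$. Adding its equations over all constraints gives a relation in the cut system supported on $a_{\le i},b_{\le i}$. The images of $a_i$ and $b_i$ are independent modulo the earlier variables. Hence, in the uncut system, the image of $f_{e_i}$ lies in the span $V$ of the images of $a_1,\dots,a_{i-1}$.

Given the other chosen edges, $e_i$ is uniform. So, with probability $1-O(1/(\eps j))-o(1)$, this conclusion holds for all but $\eps n/(2q)$ edges of the kind. Let $\cK'$ consist of the flows in $\cK$ vanishing on these exceptional edges and on $e_{i+1},\dots,e_j$. Let $X_v$ consist of the functions at $v$ whose image lies in $V$. As $j$ is arbitrary, the lemma follows.
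\end{proof}

\begin{lemma}\label{l:rank}
For every local system, $\limsup\E\dim\cK/n\le\sup_X\ex(X)$, where $X$ ranges over local rules.
\end{lemma}

\begin{proof}
We first prove a claim. For each $\gamma>0$ there is $c>0$, the same for all local systems, with the following property. If $\E\dim\cK\ge\gamma n$ along a subsequence and $\eta>0$, then some local rule $X\supseteq N$ has $\sum\dim(X_v/N_v)\ge cn$ and $\rk X\le\eta n$ w.h.p.\ along a further subsequence.

By Lemma \ref{l:pin} and \eqref{e:small}, w.h.p.\ there is a family, not necessarily local, with $\sum\dim(X_v/N_v)\ge3cn$ and rank $o(n)$. Put $|X|=\sum\dim X_v$. For $\zeta>0$ the function $\zeta|X|-\rk X$ is supermodular, so it has a largest maximizer $X^*$. This contains $N$. Comparison with the family above and with $N$ gives, w.h.p., $|X^*|-|N|\ge2cn$ and $\rk X^*\le\zeta qn$. It remains to approximate $X^*$ by a local rule.

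Along a subsequence, the expected maximum divided by $n$ converges to a convex function of $\zeta$. Choose $\zeta<\eta/(2q)$ at which it is differentiable. Then w.h.p.\ all families within $\delta n$ of the maximum have the same size up to $o_\delta(1)n$. If $X$ is such a family, so are $X+X^*$ and $X\cap X^*$. Hence $X$ differs from $X^*$ at $o_\delta(1)n$ variables. In particular, resampling a small proportion of the constraints changes $X^*$ at only a small proportion of the variables.

Let $\psi_v$ be the unit vector indicating the value of $X_v^*$, and let $\tilde\psi_v$ be its image under the resampling (Ornstein--Uhlenbeck) semigroup at time $s$. Given $\eps>0$, for small $s$ and large $n$ we have
\[ \E\|\psi_v-\tilde\psi_v\|^2\le\eps,\qquad \E\sum_{c\in F}\|\tilde\psi_v(F)-\tilde\psi_v(F-c)\|^2\le\sup_{l\ge0}le^{-2sl}\le1/s. \]
The \emph{level} of a constraint is the least depth, seen from $v$, of its variables. For some level $\ell\le1+1/(s\eps)$, the contribution $\Delta_v$ of that level to the sum has mean at most $\eps$.

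Let $\tau$ be a marked tree of depth $\ell$ with limiting frequency $\pi_\tau>0$. Suppose that $v$ and $v'$ have disjoint neighbourhoods isomorphic to $\tau$. Condition on both neighbourhoods and on all constraints avoiding their variables. By symmetry $\tilde\psi_v$ and $\tilde\psi_{v'}$ have equal conditional means. The remaining constraints form a Poisson process and have level $\ell$ for $v$ or for $v'$. Those at $v'$ contribute $O(1/n)$ to the Poincar\'e bound for $\tilde\psi_v$, since a constraint has level $\ell$ for boundedly many $v'$ with neighbourhood $\tau$. Thus
\[ \E\big[\|\tilde\psi_v-\tilde\psi_{v'}\|^2;\ v,v'\text{ see }\tau\big]\le4\pi_\tau\E[\Delta_v;\ v\text{ sees }\tau]+o(1). \]
Divide by $\pi_\tau$, and sum over finitely many $\tau$ of total frequency at least $1-\eps$. For all but $O(\eps)n$ variables in expectation, $X_v^*$ is the most common value among variables with the same neighbourhood. There are finitely many assignments of subspaces to these trees, so one of them approximates $X^*$ with probability bounded below along a subsequence. Add $N$ to it. Its size and rank are concentrated, and the claim follows for small $\eps$.

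For a local rule $X\supseteq N$, let $\cK_X$ be the space of balanced flows of the local system $(X_v,\ E_c+\prod_{v\in c}X_v)$. Counting dimensions in the two quotients gives
\[ \E\dim\cK=n\ex(X)+\E\rk X+\E\dim\cK_X+o(n). \]
Start with $X=N$. As long as $\E\dim\cK_X\ge\gamma n$ along a subsequence, enlarge $X$ by applying the claim to this system. This stops after at most $q/c$ rounds, and the ranks add. With $\eta=c\gamma/q$ we get $\E\dim\cK\le(\ex(X)+2\gamma+o(1))n$ along a further subsequence of any given one.
\end{proof}

\section{Proof of Theorem \ref{t:main} part (a)}

Fix an admissible $\lambda'>\lambda$, with its seeds and its fixed point $\mu$. Let $G$ be the factor graph of the seeded instance at density $\lambda'$. The support of $\mu=T\mu$ is closed under intersection, so it has a least element, which we call $B$ in this section. Each $R_i(B,\dots,B)$ lies in the support and therefore contains $B$. All messages contain $B$.

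The messages $m^r$ solve the recursion only approximately. We will correct them to an exactly consistent family.

\subsection{Reduced subgraphs}

Fix a large $r$ and write $m=m^r$. A directed edge is a \emph{defect} if $m^{r+1}\ne m^r$ on it. Label the edges as in Lemma \ref{l:conv}. A non-backtracking walk, with messages on the other edges entering its interior nodes, defines a relation between the values on its first and last edges. Call the walk \emph{live} if this relation is not a rectangle for at least one of the following choices.
\begin{itemize}
\item All side messages are those of $m$.
\item Orient the walk as $e_0,e_1,\dots$ and pick $i\ge0$. A side edge between $e_j$ and $e_{j+1}$ carries $m^{i+j+1}$ if its label is less than that of $e_j$, and $m^{i+j}$ otherwise. No superscript may exceed $r$.
\end{itemize}
There are $O(r)$ choices. Single edges are live, and so are subwalks of live walks. By the switching argument of Lemma \ref{l:conv}, every defect $u\to w$ has a \emph{witness}: a live walk of $r$ edges that ends at $u$ and does not arrive from $w$.

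A \emph{solution} of a subgraph $H\subseteq G$ is an assignment to its variables with two properties. First, $x_v\in m_{c\to v}$ for every edge $cv\notin H$ at a variable $v\in H$. Second, every constraint $c\in H$ has a satisfying tuple that agrees with $x$ on the edges in $H$ and lies in $m_{v\to c}$ on the other edges. Every forest has a solution with values in $B$.

Let $U$ be a set of nodes. A \emph{$U$-step} on $H$ is one of the following operations.
\begin{itemize}
\item[(R1)] Delete a leaf $u\notin U$ and its edge $uw$, provided $u\to w$ is not a defect.
\item[(R2)] Delete the edges $e_1,\dots,e_l$ and the interior nodes of a path, whose two ends may coincide. The interior nodes must have degree two in $H$ and lie outside $U$, and the path must have no defect in either direction. For some $i<j$, each of the segments from $e_1$ to $e_i$, from $e_i$ to $e_j$, and from $e_j$ to $e_l$ must be a rectangle for $m$.
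\end{itemize}
After a step, the solutions are exactly the restrictions of the earlier solutions. For (R1) this is \eqref{e:msg}. For (R2) the relation of the path is a rectangle, and as there are no defects its sides are the two messages leaving the path.

Call $H$ \emph{$U$-reduced} if no $U$-step applies. A step on $H$ never deletes an edge of a $U$-reduced $H'\subseteq H$. Otherwise the same step would apply to $H'$, or $H'$ would contain only part of the path and (R1) would apply. So unions of $U$-reduced subgraphs are $U$-reduced.

Put $L=4r$. An \emph{ear} of a subgraph $K$ is a non-backtracking walk of at most $L$ edges that leaves $K$ by an edge outside $K$, and ends when it first meets $K$ or itself. A \emph{piece} of $K$ is a live path, possibly closed, whose interior nodes have degree two in $K$. By the usual first moment bound there is $\delta_0>0$ such that w.h.p.
\begin{equation}\label{e:sparse}
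\text{every subgraph with $s\le\delta_0n$ nodes has at most $(1+\tfrac1{4L})s$ edges.}
\end{equation}
Put $\delta=\delta_0/((r+2)(2L+1))$, and call a subgraph \emph{small} if it has at most $\delta n$ nodes.

\begin{lemma}\label{l:cover}
Assume \eqref{e:sparse}. Let $u\ge\max(|U|,1)$. Let $H$ be small and $U$-reduced, with at most $u$ components and no isolated node outside $U$. Then $H$ lies in a subgraph $K$ without ears, with $s\le\delta_0n$ nodes and no more components than $H$, whose edges split into at most
\begin{equation}\label{e:pieces}
28s/r+C_r(\beta+u)
\end{equation}
pieces. Here $\beta$ is the cyclomatic number of $K$.
\end{lemma}

\begin{proof}
Add to $H$ a maximal family $\cW$ of node-disjoint live paths of $r$ edges that meet $H$. The result has $s_1\le(r+2)\delta n$ nodes. Then add ears as long as possible. Each ear adds one more edge than nodes, so by \eqref{e:sparse} there are fewer than $2s_1$ ears. Let $K$ be the result. The number of ears is also at most $\beta+u$, and $|\cW|\le s/r$.

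Trace backwards the witness of a defect of $H$. It meets $\cW$ or repeats a node before it ends or leaves $K$. Otherwise, since $K$ has no ears, it would be a path that could be added to $\cW$. It follows that every leaf of $K$ lies in $U$ or is an end of a path of $\cW$. So $K$ has at most $2|\cW|+u+2\beta$ nodes of degree at least three.

Cut $K$ at these nodes, at the nodes of $U$ and of the ears, at the ends of the paths of $\cW$, and at one node in each component. This leaves at most $4|\cW|+C_r(\beta+u)$ paths. Each is a single edge, or part of a path of $\cW$, or a path $u_0,\dots,u_l$ in $H$ with no interior node on $\cW$. The first two kinds are live.

In the third kind let $u_i\to u_{i+1}$ be the last forward defect, if there is one. Its witness must run back along the path to $u_0$, so $u_0,\dots,u_i$ is live. Treat the backward defects symmetrically. Remove these two segments and the two defective edges. What remains has no defect, and (R2) does not apply to it, so it splits greedily into at most three live segments. This gives at most seven pieces for each path.
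\end{proof}

\begin{lemma}\label{l:count}
If $r$ is large and $\delta_0$ is small, there are $C,\gamma>0$ with the following property. Consider subgraphs without ears that have $s\le\delta_0n$ nodes, $c\le u$ components and cyclomatic number $\beta$, and that split into at most \eqref{e:pieces} pieces. Their expected number is at most
\[ C^u\,\frac{n^c}{c!}\,\frac{(Cs^2/n)^\beta}{\beta!}\,e^{-\gamma s}. \]
\end{lemma}

\begin{proof}
Such a subgraph has $l=s-c+\beta\le ks$ edges. Suppose there are $j$ pieces, and regard them as the edges of a multigraph. Describe it by a plane spanning forest, an ordered list of $\beta$ further edges, and the lengths of the pieces. There are at most $4^{j+c}s^{2\beta}\binom lj$ descriptions, and each subgraph is counted at least $c!\,\beta!$ times among their embeddings. Once the relations and positions are specified, a description has at most $n^{c-\beta}\prod\lambda'\alpha_R$ embeddings in expectation.

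As there are no ears, the messages that decide liveness are computed in disjoint trees hanging from the subgraph. Suppose first that these are independent Galton--Watson trees. Then distinct pieces are independent. By \eqref{e:rho}, a piece with $l'$ edges contributes at most $Cr\theta^{l'}$ after summing over its relations and positions, where $C$ and $\theta<1$ do not depend on $r$. The total contribution is at most $C^c(Cr)^j\theta^l$.

Now consider the true hanging trees. Prescribe them to depth $r+3$, and let $V\le n$ be the number of variables all of whose constraints are prescribed. The expected count is at most its Galton--Watson value times $e^{CV^2/n}$. The only factor that can exceed its Galton--Watson value is the probability that these $V$ variables have no further constraint. For $V\le\Lambda s$ the loss is at most $e^{C\Lambda^2\delta_0s}$. In the Galton--Watson forest, $V$ is a sum of $O(s)$ independent variables with all exponential moments finite. Hence $\E[e^{CV};V>\Lambda s]\le e^{-\Lambda's}$, where $\Lambda'\to\infty$ as $\Lambda\to\infty$. Given $r$, choose $\Lambda$ large and then $\delta_0$ small. The bound of the previous paragraph then holds with $\sqrt\theta$ in place of $\theta$.

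Finally use $\binom lj\le(1+x)^lx^{-j}$ with $\theta_1=(1+x)\sqrt\theta<1$, and sum over $j$ up to \eqref{e:pieces}. The lemma follows if $(Cr)^{28/r}\theta_1<1$, which holds for large $r$.
\end{proof}

\subsection{Construction of a consistent family}

Decrease $\delta_0$ so that $C\delta_0<\gamma/2$. Call a subgraph \emph{anchored} at $U$ if it contains $U$ and each of its components meets $U$. Fix $\eps>0$. Let $U_0$ be the set of nodes on cycles of length at most $g$, which we call \emph{short}. By Lemmas \ref{l:cover} and \ref{l:count} we can choose $g$, then $u_0$, and $\eta>0$ such that the following hold with probability at least $1-\eps-o(1)$.
\begin{itemize}
\item[(E1)] For $|U|\le1$, all cycles in small connected $U$-reduced subgraphs are short. Also $|U_0|\le u_0$.
\item[(E2)] For $|U|\le u_0+1$, a small connected $U$-reduced subgraph has at most one cycle.
\item[(E3)] For $|U|\le\eta n$, a small $U$-reduced subgraph anchored at $U$ has at most $\delta n/3$ nodes.
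\end{itemize}
Indeed, the respective first moments are $O(\sum_{s>g}s^2e^{-\gamma s/2})$, $O(1/n)$ and $n^{O(1)}(Ce/\eta)^{\eta n}e^{-\gamma\delta n/6}$, and $\E|U_0|=O(1)$. We work on this event. Unless $\Gamma$ tolerates cycles, we \emph{suspend} the constraints in $U_0$: we replace their relations by full relations, keeping the messages $m$.

For $|U\cup U_0|\le\eta n$, let $\cl(U)$ be the union of all small subgraphs that are $(U\cup U_0)$-reduced and anchored at $U\cup U_0$. By (E3) the union of two such subgraphs is another, so $\cl(U)$ is the largest one. It increases with $U$ and contains all short cycles. We claim that
\begin{equation}\label{e:proj}
\text{the solutions of any small $H\supseteq\cl(U)$ restrict onto the solutions of $\cl(U)$.}
\end{equation}
To see this, apply $(U\cup U_0)$-steps to $H$ as long as possible. The components that meet $U\cup U_0$ then form $\cl(U)$. The others are trees by (E1), and so have solutions.

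By (E2), each component of $\cl(\emptyset)$ has exactly one cycle, which is short. So $\cl(\emptyset)$ has a solution with values in $B$, by tolerance or by suspension. From now on consider only solutions that agree with this one on the variables of $U_0$. Let $\cF(U)$ be the projection to $U$ of the solutions of $\cl(U)$. These sets are closed, since all messages and all singletons are. By \eqref{e:proj} they form a $\kappa$-consistent family; to check a constraint inside $U$, add it and its edges to $\cl(U)$. Write $D'_v=\cF(\{v\})$.

\begin{lemma}\label{l:flows}
For the domains $D'_v$ and each prime $p\le q$, every nonzero almost balanced flow is nonzero on at least $\eta n/(2k+4)$ edges. W.h.p.\ there are only $e^{o(n)}$ almost balanced flows.
\end{lemma}

\begin{proof}
Let $f\ne0$ be balanced off the node $u$, and suppose its support $H$ has fewer edges than stated. All relations are subdirect on the domains, so $H$ has no leaf except possibly $u$. Hence it contains a cycle. The variables of $U_0$ have singleton domains, so this cycle is not short.

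Let $U$ consist of $u$, the nodes of $H$, and all variables of the constraints of $H$. Let $H'$ be $\cl(U)$ together with all edges at these constraints. By \eqref{e:proj}, each variable $v\in U$ takes exactly the values $D'_v$ in the solutions of $H'$. Apply $(U_0\cup\{u\})$-steps to $H'$ as long as possible. By (E1) and (E2) only short cycles survive, so some step is the first to delete an edge of $H$. It must be (R2), on a path contained in $H$.

Just before this step, any value in the domain of $e_i$ occurs in some solution, and so does any value in the domain of $e_j$. The three segments are rectangles. So any solution can be changed inside the path to take both values at once, and then extended to $H'$. But balance along the middle segment says that $f_{e_i}(x_{e_i})\pm f_{e_j}(x_{e_j})$ is constant on the solutions of $H'$. This is a contradiction.

For the second claim we compare $D'_v$ with $D_v^{r+j}$. By Lemmas \ref{l:cover} and \ref{l:count}, in expectation only $o_j(1)n$ nodes lie in a small connected subgraph that has at least $j$ nodes and is $U$-reduced for some $|U|\le u_0+1$. In particular $\cl(\emptyset)$ has $o(n)$ nodes w.h.p. So for all but $o_j(1)n$ variables $v$, in expectation, the ball of radius $j$ around $v$ is a tree disjoint from $\cl(\emptyset)$, and their union contains $\cl(\{v\})$. Applying \eqref{e:proj} to this union gives $D'_v=D_v^{r+j}$.

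By Lemma \ref{l:conv}, replacing $D_v$ by $D_v^{r+j}$ changes the excess by $o_j(1)$, uniformly over local rules. So by condition (ii) and Lemma \ref{l:rank}, the balanced flows for $D^{r+j}$ have expected dimension at most $o_j(1)n$ for large $n$. Letting $j\to\infty$, those for $D'$ have dimension $o(n)$ w.h.p. Dropping balance at one node adds at most $q$ times its degree to the dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} part (a)]
Keep each constraint independently with probability $\lambda/\lambda'$. The kept constraints other than seeds form a copy of $F_n(\lambda)$. The family $\cF$ remains $\kappa$-consistent. An almost balanced flow of the kept instance extends by zero to one of the whole instance. By Lemma \ref{l:flows} there are $e^{o(n)}$ nonzero such flows, and the support of each is kept with probability $e^{-\Omega(n)}$. So w.h.p.\ none is kept, and Theorem \ref{t:det} gives an assignment satisfying all kept constraints that were not suspended.

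If $\Gamma$ tolerates cycles, nothing was suspended, and we let $\eps\to0$. In general, with probability at least $(1-\lambda/\lambda')^{u_0}$ no suspended constraint is kept.
\end{proof}

\section{Proof of Theorem \ref{t:main} part (b)}

Suppose that $F_n(\lambda)$ is satisfiable with probability $e^{-o(n)}$ along a subsequence, and fix $0<\lambda_0<\lambda$. It suffices to find an admissible density above $\lambda_0$.

Call a closed set $B$ \emph{affordable} if, for some $\lambda'>\lambda_0$ and $h>0$, the instance $F_n(\lambda',B,h)$ is satisfiable with probability $e^{-o(n)}$ along a subsequence. The set $D$ is affordable and $\emptyset$ is not. Fix a minimal affordable $B$, with its $\lambda'$, $h$ and subsequence.

Under $\Q$, let $F_1$ be $F_n(\lambda',B,h)$ conditioned to be satisfiable, and let $\sigma$ be a uniform solution. Give the constraints independent uniform times in $[0,1]$, and let $F_t$ consist of those with time at most $t$. Throughout, $\lambda_0/\lambda'<t<1$. The law of $F_t$ is a tilted law for $F_n(t\lambda',B,th)$, with $W=\prob(F_1\text{ satisfiable}\mid F_t)$.

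For a set $U$ of variables, let $S_v^U$ be the set of values of $v$ in the solutions of $F_t$ that agree with $\sigma$ on $U$. It is closed and nonempty. Write $S_v=S_v(F_t)$ when $U=\emptyset$.

\begin{lemma}\label{l:min}
For all $t$ and $\eps>0$ there is $\eta>0$ such that w.h.p.\ the following holds. For every $U$ with $|U|\le\eta n$, all but $\eps n$ edges $cv$ satisfy $B\subseteq R_i(S^U_w:w\in c,\ w\ne v)$, where $R$ is the relation of $c$ and $i$ is the position of $v$.
\end{lemma}

\begin{proof}
If this fails, then by \eqref{e:small} there are $R$, $i$ and closed sets $A_j$, $j\ne i$, such that each $A_j$ equals $S^U_w$ for at least $\delta n$ variables $w$, and $B'=B\cap R_i(A_j:j\ne i)$ is a proper subset of $B$. Here $\delta$ depends only on $\eps$.

Fix these data and a partial assignment on $U$, and work without conditioning on satisfiability. The sets $S_w^U$ are determined by $F_t$. Given $F_t$, each variable independently, with probability bounded below, receives in $F_1\setminus F_t$ both a seed and a constraint $R$ in which it has position $i$ and the other variables have sets $A_j$. Every solution extending the partial assignment gives these variables values in $B'$. Since $B'$ is not affordable, such a solution exists with probability at most $e^{-cn}$, where $c>0$ does not depend on $\eta$. For small $\eta$ there are at most $e^{cn/2}$ partial assignments. Sum over them and divide by $e^{-o(n)}$.
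\end{proof}

\subsection{The fixed point}

Run \eqref{e:msg} on $F_t$, starting with $S_v$ on both directions of each edge $cv$. Call these messages $\tilde m^\ell$. They are closed, increase with $\ell$, and decrease with $t$. Let $\mu^\ell_{n,t}$ be the empirical law of $\tilde D_v^\ell=\bigcap_c\tilde m^\ell_{c\to v}$, noting that $\tilde D_v^0=S_v$.

Bounded monotone functions form a compact subset of $L^1$. So along a subsequence the family $(t\mapsto\mu^\ell_{n,t})_{\ell\ge0}$ converges in law to a random family $\omega=(t\mapsto\mu_t^\ell)_{\ell\ge0}$. For all but countably many $t$, these functions are almost surely continuous at $t$, and their values at $t$ converge jointly with them. Put $\mu_t=\lim_\ell\mu^\ell_t$. Let $T_t$ be the map $T$ for $F_n(t\lambda',B,th)$.

\begin{lemma}\label{l:fix}
For almost every $t$ there is a further subsequence along which $(F_t,\sigma,S)$, seen from a uniform variable, converges locally and jointly with $\omega$, and the limit has the following property. Given $\mu_t$, the upward messages $\tilde m=\lim\tilde m^\ell$ from the variables of any generation are independent with law $\mu_t$, and are independent of the tree above them. Almost surely $\mu_t$ is a fixed point of $T_t$, supported on supersets of $B$.
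\end{lemma}

\begin{proof}
Let $J_n(t)=n^{-1}\E\sum_{c\in F_t}\#\{v:S_v(F_t-c)\ne S_v(F_t)\}$. Differentiating $n^{-1}\E\sum_v|S_v(F_t)|$ in $t$ gives $\int J_n(t)\,dt\le q$. By Fatou's lemma, for almost every $t$ the sequence $J_n(t)$ is bounded along a subsequence. Take the limit along a further one.

Obtain $F^-$ by deleting the constraints of the first $j$ generations around the root. The number of variables $v$ with $S_v(F^-)\ne S_v(F_t)$ is tight. To see this, restrict to the event that the corresponding ball of $F_1$ has at most $K$ constraints, and delete one constraint at a time. Given $F_1$, the law of $F_t$ minus a fixed subset of this ball is at most $(1-t)^{-K}$ times the law of $F_t$. Each constraint lies in boundedly many such balls. So the expected number of changes on this event is at most $C_KJ_n(t)$.

Consequently $F^-$ has the same empirical laws as $F_t$, up to $o(1)$. Let $w$ be a variable of generation $j$ with parent $c$. Then $\tilde m^{\ell+1}_{w\to c}$ equals $\tilde D^\ell_w$ computed in $F^-$, unless a changed variable lies in the one generation below $w$ from which both are computed. Only a tight number of $\ell$ are exceptional. Both sequences increase in $\ell$, so in the local limit they have the same limit.

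By Lemma \ref{l:tilt}, the variables of generation $j$ are asymptotically uniform given $F^-$ and the shape of the ball. This proves the independence. Given $\mu_t$, the set $\lim\tilde D^\ell_o$ at the root has law $\mu_t$ by definition, and law $T_t\mu_t$ by the case $j=1$. Lemma \ref{l:min} with $U=\emptyset$ shows that all messages contain $B$.
\end{proof}

Because of the seeds, $\mu_t(B)>0$. Hence $B\subseteq R_i(B,\dots,B)$ for all $R$ and $i$, and for every chain the relation $P\cap B^2$ projects onto $B$ in both coordinates.

\begin{lemma}\label{l:stable}
Almost surely, $\rho(\mu_t)<1$ for almost every $t$.
\end{lemma}

\begin{proof}
Let $x_\ell$ be the weight of ``$P\not\supseteq B^2$'', and let $y_\ell$ be the weight of ``$B+P\ne D+P$'', with $x_0=y_0=1$. By the preceding remark both properties pass to subchains, so both sequences are submultiplicative.

Suppose a chain splits into $P_1,P_2,P_3$ with $B+P_1^{-1}=D+P_1^{-1}$, $P_2\supseteq B^2$ and $B+P_3=D+P_3$. Then it is the rectangle $(D+P_1^{-1})\times(D+P_3)$. Choosing $P_1$ and then $P_2$ as short as possible gives
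\[ z_\ell\le C\sum_{\ell-2\le a+b+c\le\ell}y_ax_by_c. \]
By \eqref{e:rho} it suffices to show that $x_\ell$ and $y_\ell$ decay exponentially.

\emph{The weights $y_\ell$.} The mean size $\phi(t)$ of a set with law $\mu_t$ is monotone, so it is differentiable almost everywhere. For almost every $\eps>0$ we have $\mu_{t+\eps}=T^j_{t+\eps}\mu_{t+\eps}$. This is stochastically below the law obtained from $j$ generations at parameter $t$, with boundary law $\mu_t$ and extra seeds of density $\eps h$. Suppose a variable $w$ of generation $\ell<j$ has no children and the root has only one. An extra seed at $w$ then changes the set at the root from $D+P$ to $B+P$. Letting $\eps\to0$ and then $j\to\infty$ gives $\sum_{\ell\ge1}y_\ell\le C|\phi'(t)|<\infty$. By submultiplicativity $y_\ell$ decays exponentially.

\emph{The weights $x_\ell$.} Put $\xi(t)=\lim x_\ell^{1/\ell}$. Since $\mu_t$ decreases, $\xi(t)/t$ is nondecreasing. So it is enough to prove $\xi(t)\le1$ almost surely, for every $t$ as in Lemma \ref{l:fix}. Condition on a value of $\mu_t$ with $\xi>1$, and choose $a$ with $1<a<\xi<a^2$. At the infinitely many record values of $x_{2\ell}/a^{2\ell}$ we have $x_{2\ell-j}\le Ca^{-j}x_{2\ell}$ for all $j\le2\ell$.

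Let $Z$ count the chains of length $2\ell$ from the root with $P\not\supseteq B^2$, using the side messages $\tilde m$. If two such chains share $j$ steps and then separate, deleting their next steps leaves three independent chains with the same property. Hence
\[ \E Z^2\le x_{2\ell}+C\sum_{j<2\ell}x_jx_{2\ell-j-1}^2\le C'x_{2\ell}^2, \]
and pairs with a common midpoint contribute $o(x_{2\ell}^2)$.

Fix the midpoint of a counted chain at its value under $\sigma$. For at least one of the two ends, the set of values then allowed by that half of the chain does not contain $B$; otherwise $P\supseteq B^2$. The root is a uniform variable, so by double counting it is such an end for at least $x_{2\ell}/2$ chains in expectation. Let $U$ contain each variable independently with probability $\eta$, and let $Z'$ count those of these chains whose midpoint lies in $U$. Then
\[ \E Z'\ge\eta x_{2\ell}/2,\qquad \E Z'^2\le(C'\eta^2+o(1))x_{2\ell}^2. \]
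So $\prob(Z'>0)\ge1/(5C')$ for large $\ell$, whatever $\eta$ is. All solutions of $F_t$ respect the messages $\tilde m$. Thus, if $Z'>0$, an edge at the root violates the inclusion in Lemma \ref{l:min}. If $\xi>1$ had positive probability, this would contradict that lemma for small $\eta$.
\end{proof}

\subsection{The dimension inequalities}

Fix $t$ such that Lemma \ref{l:fix} applies and, almost surely, $\rho(\mu_t)<1$ and $\omega$ is continuous at $t$. By Lemma \ref{l:conv}, the messages $\tilde m$ in the limit are a function of the tree and of $\mu_t$: they are the limits of the messages $m^r$ started from $\mu_t$. The tree is independent of $\omega$, since neighbourhood frequencies are concentrated.

\begin{lemma}\label{l:hall}
Almost surely $\mu_t$ satisfies condition (ii) of Definition \ref{d:adm}.
\end{lemma}

\begin{proof}
Otherwise there are $p$, $\gamma>0$ and an event of positive probability for $\omega$ on which some local rule has excess above $2\gamma$. We may assume that the constants of Lemma \ref{l:conv} are uniform on this event. Choose $\eps_1$ small in terms of $\gamma$. Choose $t'>t$, and shrink the event, so that the mean sizes under $\mu^0_t$ and $\mu^0_{t'}$ differ by less than $\eps_1$. Next choose $\eps$ small in terms of $\eps_1$ and $t'$, and then $r$ large. Finally shrink the event so that $\mu_t$ is sufficiently close to one of its values $\mu$.

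Run the messages $m=m^r$ on $F_t$ from independent marks for $\mu$, and consider the local system with domains $D_v^r$. For large $\ell$, the following hold together with probability bounded away from zero.
\begin{itemize}
\item $S_v(F_t)=S_v(F_{t'})$ for all but $2\eps_1n$ variables.
\item $\tilde m^\ell=m^r=m^{r+1}$ on all but $\eps n$ edges.
\item $\dim\cK\ge\gamma n$. Indeed, a rule $X$ maps its equations to $\bigoplus\bar X_v/N_v$ by summation, the kernel lies in $\cK$, and the kernel has dimension at least $n\ex(X)-o(n)$.
\end{itemize}
Take $\cK'$ and $X$ from Lemma \ref{l:pin}, as functions of $F_t$ and the marks. We will exhibit fewer than $\gamma n/(2q)$ \emph{exceptional} edges such that every $f\in\cK'$ vanishing on them is zero. This contradicts $\dim\cK'\ge(\gamma-\eps)n$.

Call a variable \emph{good} if $\tilde m^\ell=m^r=m^{r+1}$ on all its edges. Then $S_v\subseteq D^r_v$. The equations $N_v$ at good variables, and $E_c$ at constraints with only good variables, hold for all solutions of $F_t$, with the same constants. Omitting the other equations raises $\rk X$ by $o_\eps(1)n$, by \eqref{e:small}. So as $x$ ranges over the solutions of $F_t$, the vectors
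\begin{equation}\label{e:vec}
\big(g(x_v):\ v\text{ a variable},\ g\in X_v\big)
\end{equation}
span a space of dimension $d=o_\eps(1)n$.

First, there is a set $U$ of at most $d$ variables whose values determine \eqref{e:vec}. So each $g\in X_v$ is constant on $S_v^U$. Declare exceptional the edges within distance three of a variable that is not good, and the at most $\eps_1n$ edges that fail Lemma \ref{l:min} for $U$. For any other edge $cv$, balance at $c$ shows that $f_{cv}$ is constant on $B$. Represent each $f_e$ by a function vanishing on $B$. Every relation meets $B^{k_R}$, so the constants in all balance conditions are then zero.

Second, let $X'_v$ consist of the functions in $X_v$ that vanish on $B$. Add the seeds of $F_{t'}\setminus F_t$ one at a time. Follow the span of the vectors \eqref{e:vec}, restricted to the $X'_v$, over the current solutions. A seed at a variable where this span is nonzero lowers its dimension. Without the conditioning on satisfiability, there are Poisson$((t'-t)hn)$ such seeds, placed uniformly and independently of $F_t$. We have $d<\eps_1(t'-t)hn/4$ for small $\eps$. So, except with probability $e^{-\Omega(n)}$, the span is finally zero at all but $\eps_1n$ variables. This remains true w.h.p.\ under $\Q$. Hence $X_v'$ vanishes on $S_v(F_{t'})=S_v(F_t)$ for all but $3\eps_1n$ variables. Declare the edges at the remaining variables exceptional. By \eqref{e:small} the total number of exceptional edges is less than $\gamma n/(2q)$.

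Finally we show by induction on $j\le\ell$ that, for each edge $e=cv$ and both of its directions, $f_e$ vanishes on $\tilde m^j_e\cap D^r_v$. This is trivial for exceptional edges, and the case $j=0$ was just proved. For the direction $v\to c$, the step follows from balance at $v$. For the direction $c\to v$, a value $a\in\tilde m^{j+1}_{c\to v}\cap D_v^r$ belongs to a satisfying tuple whose other entries satisfy $x_w\in\tilde m^j_{w\to c}\subseteq m_{w\to c}$. There are no defects nearby. So $a\in m_{v\to c}$, and $x_w\in m_{w\to c}\cap m_{c\to w}=D^r_w$. By induction $f_{cw}(x_w)=0$, and balance at $c$ gives $f_e(a)=0$. On a nonexceptional edge $\tilde m^\ell_{c\to v}=m_{c\to v}\supseteq D_v^r$. Therefore $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} part (b)]
By Lemmas \ref{l:fix}, \ref{l:stable} and \ref{l:hall}, the density $t\lambda'>\lambda_0$ is admissible, with seeds $(B,th)$. Since $\lambda_0<\lambda$ was arbitrary, $\lambda\le\lambda_*$.
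\end{proof}

\end{document}
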